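\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Eta}{\mathcal{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\title{A Universal Exchangeable Prior\\ Beyond Hierarchical Solomonoff Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Solomonoff Induction, or HSI, has been proposed as the ideal way to learn from an unordered dataset. The case for its uniqueness assumes a de Finetti theorem for enumerable semimeasures, under which every enumerable exchangeable prior would have an enumerable hyperprior.

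We prove that an ideal prior for this task exists: one enumerable exchangeable prior dominates all the others. We then prove that no enumerable hyperprior, discrete or continuous, comes within a constant factor of it, so the assumed theorem is false. The regret of HSI is already unbounded on datasets of two strings. On datasets of $n$ complete documents, its worst-case regret is $n\log_2 e+O(\log n)$ bits, and this is attained on datasets of bounded i.i.d.\ randomness deficiency. Solomonoff's prior can be defined either by a random machine or as a dominant enumerable semimeasure; our results show that these definitions separate as soon as a second sequence is observed.
\end{abstract}

\section{Introduction}
Calling a predictor ideal requires a class of competitors and a proof that none of them does much better. For a single sequence, \textit{Solomonoff Induction}, or \textit{SolInd} \citep{Solomonoff1964}, has both. Its prior is the output distribution of a universal machine on random input. Every enumerable semimeasure is the output distribution of some machine \citep{ZvonkinLevin1970}, so this prior dominates them all.

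Machine learning usually begins from a \textit{dataset} of sequences whose order carries no information. For this setting, \citet{Young2026} introduces \textit{Hierarchical Solomonoff Induction}, or \textit{HSI}, which draws a machine from a hyperprior and runs it independently for each sequence. Young shows that HSI agrees with SolInd on one sequence and has bounded regret against any single generator. The natural competitors, however, are all the enumerable \textit{exchangeable} priors. By de Finetti's theorem, each has a hyperprior. Young provisionally assumes that this hyperprior is enumerable too, as the computable de Finetti theorem of \citet{FreerRoy2012} would suggest, and identifies this as the open step towards showing that HSI is the unique ideal learner.

This leaves two questions. Is there a dominant enumerable exchangeable prior at all? If there is, is it HSI? We answer both.
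\begin{enumerate}
\item \textbf{A universal exchangeable prior exists.} Some enumerable exchangeable prior $Q^*$ dominates every other (Theorem~\ref{thm:universal}).
\item \textbf{No enumerable hyperprior matches it, even on two strings.} Each loses about $\frac14\log\ell$ bits or more to $Q^*$ on some pair of strings of length at most $\ell$. As the number of strings grows, the coefficient in our bound tends to $1$, which is optimal (Theorems~\ref{thm:upper} and~\ref{thm:strings}).
\item \textbf{The worst-case regret of HSI is $\log e\approx1.44$ bits per document.} This loss occurs even on datasets that pass a universal test for being i.i.d. On those datasets HSI also loses as much to SolInd run on the concatenated documents (Theorems~\ref{thm:upper} and~\ref{thm:documents}).
\end{enumerate}

The separation has a simple cause. Enumerating a hyperprior only ever moves weight towards larger semimeasures. An enumerable prior has more freedom: it can move some weight up and some down, provided no dataset loses probability. We use secret sharing to arrange many such moves at a small total cost.

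\section{Setup}

\subsection{Preliminaries and Notation}
Let $\BB=\{0,1\}$ and $\BB^\sharp=\BB^*\cup\BB^\infty$. We write $\epsilon$ for the empty string, $\ell(x)$ for length, $\sqsubseteq$ for the prefix order, and $K$ for prefix complexity. Logarithms are binary. A real function is \textit{enumerable} if it is lower-semicomputable, and $P$ \textit{dominates} $Q$ if $P\geq cQ$ for some constant $c>0$.

A \textit{semimeasure} is a function $\nu:\BB^*\to[0,1]$ with $\nu(\epsilon)=1$ and $\nu(x)\geq\nu(x0)+\nu(x1)$. Equivalently, it is the law of a random $\omega\in\BB^\sharp$, with $\nu(x)=\Pr[x\sqsubseteq\omega]$. The set $\cS$ of semimeasures is convex and is compact in the product topology. We order it pointwise; its least element $\bot$ is the law of the empty output. The uniform measure is $\lambda(x)=2^{-\ell(x)}$. The \textit{empirical semimeasure} of a tuple $Y=(y_1,\dots,y_r)$ is $\nu_Y(x)=|\{i:x\sqsubseteq y_i\}|/r$.

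For a monotone machine $V$, let $P_V$ be its output law on fair random bits. These laws are exactly the enumerable semimeasures, and the correspondence is effective \citep{ZvonkinLevin1970,LiVitanyi2019}. We fix a universal machine $U$, so that $P_U$ is a Solomonoff prior.

A \textit{dataset} is a tuple $X=(x_1,\dots,x_n)$ of nonempty strings, with $|X|=n\geq1$. We put $\nu(X)=\prod_i\nu(x_i)$. Let $F_{n,\ell}$ be the set of datasets with at most $n$ strings, each of length at most $\ell$. As in \citet{Young2026}, a string in a dataset may be just the beginning of an output. To discuss complete \textit{documents}, we fix an infinite decidable prefix-free set $D\subset\BB^*$, such as the encodings of texts closed by an end-of-document token.

\subsection{Exchangeable Priors}
A \textit{hyperprior} is a Borel probability measure $\pi$ on $\cS$. Its \textit{exchangeable prior} is
\[
P_\pi(X)=\int\nu(X)\,d\pi(\nu).
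\]
If we draw $\nu$ from $\pi$ and then draw $\omega_1,\omega_2,\dots$ independently from $\nu$, then $P_\pi(X)$ is the probability of the \textit{box} $\{x_1\sqsubseteq\omega_1,\dots,x_n\sqsubseteq\omega_n\}$. (In a general box we also allow empty $x_i$.) By de Finetti's theorem \citep{HewittSavage1955}, every infinite exchangeable sequence in $\BB^\sharp$ has a law of this form. By the Stone--Weierstrass theorem, $P_\pi$ determines $\pi$.

We call $cP_\pi$ a \textit{mixture of weight} $c$. A mixture of weight at most $1$ is an exchangeable prior, since unused weight can be put on $\bot$. Exchangeable priors are closed under countable convex combinations. They are also closed under pointwise limits, because hyperpriors form a weakly compact set and each $\nu\mapsto\nu(X)$ is continuous.

\subsection{Enumerable Hyperpriors}
An exchangeable prior is enumerable if it is enumerable as a function of $X$. For hyperpriors we use a broad definition, so that our lower bounds cover more than HSI. A \textit{basic set} is a set
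\[
\{\nu\in\cS:\nu(x_1)>q_1,\dots,\nu(x_k)>q_k\}
\]
with $k\geq1$, nonempty strings $x_i$, and rational $q_i\geq0$. A hyperprior $\pi$ is \textit{enumerable} if $\pi(O)$ is enumerable, uniformly over finite unions $O$ of basic sets. This is computability under the right order topology in the sense of \citet[Corollary~3.6]{FreerRoy2012}. It includes all computable measures on $\cS$, and the law of any semimeasure enumerated by an algorithm with access to random bits.

\begin{lemma}
\label{lm:monotone}
Let $\pi$ be enumerable. If $f$ is a rational polynomial in finitely many coordinates $\nu(x)$ and is nondecreasing on $\cS$, then $\int f\,d\pi$ is enumerable, uniformly in $f$. Also, for each dataset $X_0$, the conditioned hyperprior $\nu(X_0)\,d\pi(\nu)$, with its unused weight put on $\bot$, is enumerable.
\end{lemma}
\begin{proof}
Subtract a constant so that $f(\bot)=0$, and take a rational $t\geq0$. For each rational, finitely supported $\eta\in\cS$ with $f(\eta)>t$, form the basic set requiring $\nu(x)>\eta(x)$ for all nonempty $x$ in the support of $\eta$. These sets lie in $\{f>t\}$ by monotonicity. They also cover it. Given $\nu$ with $f(\nu)>t$, truncate its output at the greatest length used by $f$, and lower each positive probability of a nonempty outcome to a slightly smaller rational; this gives a suitable $\eta$.

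Thus $\{f>t\}$ is an effective union of basic sets, and $\int f\,d\pi=\int_0^\infty\pi(f>t)\,dt$ is enumerable by lower Riemann sums. For the last claim, apply the same argument to $\int_0^1\pi(O\cap\{\nu(X_0)>t\})\,dt$.
\end{proof}

In particular, an enumerable hyperprior gives an enumerable exchangeable prior. The assumption in Section~2.4 of \citet{Young2026}, as needed for the uniqueness of HSI, is the converse. The next lemma, a one-sided form of Freer and Roy's theorem, shows what the converse would require.

\begin{lemma}
\label{lm:boxes}
A hyperprior is enumerable if and only if the probabilities of finite unions of boxes are uniformly enumerable.
\end{lemma}
\begin{proof}
Let the $\omega_i$ be independent with laws $\nu_i$. By inclusion--exclusion, the probability of a finite union of boxes is a polynomial in the $\nu_i(x)$ with integer coefficients. It is nondecreasing in each $\nu_i$: once the other outputs are fixed, the event says that $\omega_i$ extends a member of a finite prefix-free set. Setting all $\nu_i=\nu$ and applying Lemma~\ref{lm:monotone} proves one direction.

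Conversely, let $O$ be a finite union of basic sets involving $k$ strings. Obtain $O_\delta$ by raising all thresholds by a rational $\delta>0$, and put $Y=(\omega_1,\dots,\omega_r)$ and $\gamma=k/(4r\delta^2)$. Chebyshev's inequality gives
\[
\pi(O_{2\delta})-\gamma\leq\Pr[\nu_Y\in O_\delta]\leq\pi(O)+\gamma.
\]
Hence $\pi(O)=\sup_{r,\delta}(\Pr[\nu_Y\in O_\delta]-\gamma)$. Each event $\{\nu_Y\in O_\delta\}$ is an explicit finite union of boxes.
\end{proof}

So if a probabilistic machine prints an exchangeable sequence $\omega_1,\omega_2,\dots$ on separate tapes, its hyperprior is enumerable. For one sequence, every union of boxes is a disjoint union, and enumerating single boxes is enough. For two sequences this argument is no longer available.

\subsection{Hierarchical Solomonoff Induction}
Given an effective list of machines $U_i$ and enumerable weights $\Eta(U_i)$ with sum at most $1$, the HSI prior is
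\[
P_\Eta(X)=\sum_i\Eta(U_i)\prod_{x\in X}P_{U_i}(x).
\]
Its hyperprior is enumerable, since membership of $P_{U_i}$ in a basic set is semidecidable. Our lower bounds therefore apply to every such choice. For upper bounds we take the strongest choice, and from now on $P_\Eta$ uses a standard list of all machines with $\Eta(U_i)=2^{-K(i)}$. By the coding theorem,
\begin{equation}
\label{eq:dominance}
P_\Eta(X)\ \text{ dominates }\ \sum_z w(z)\nu_z(X)
\end{equation}
whenever the semimeasures $\nu_z$ are uniformly enumerable and $w\geq0$ is enumerable and summable.

\section{A Universal Exchangeable Prior}

\subsection{Construction}
The usual construction of a universal semimeasure repairs every enumerable function into a semimeasure and adds the results. Here the repair is harder. A finite approximation to an exchangeable prior need not be exchangeable, and fitting a mixture to it commits us to values on all larger datasets, which a later fit may contradict. We damp each fitted mixture, so that these commitments have a summable cost.

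\begin{theorem}
\label{thm:universal}
There is an enumerable exchangeable prior $Q^*$ that dominates every enumerable exchangeable prior.
\end{theorem}
\begin{proof}
Let $q$ be any nonnegative enumerable function on datasets, with computable rational approximations $q_t\uparrow q$. We construct, uniformly, an enumerable mixture $\hat q$ of weight at most $4$ such that $\hat q\geq q$ if $q$ is an exchangeable prior. The sum of $2^{-K(i)}\hat q^{(i)}/4$ over an effective list of all such functions $q^{(i)}$ is then the required $Q^*$.

For $j\geq1$ put
\[
\rho_j=1-2^{-j},\qquad k_j=j2^j,\qquad \delta_j=2^{-j-k_j^2}.
\]
Then $\rho_j^{k_j}\leq2^{-j}$, and $\delta_j\leq2^{-j}\lambda(X)$ for $X\in F_{k_j,k_j}$. Set $t_0=0$. At stage $j$, search for $t_j>t_{j-1}$ and an exchangeable prior $P_j$ with
\[
|P_j-q_{t_j}|\leq\delta_j\quad\text{on }F_{k_j,k_j}.
\]
The search ranges over finite rational mixtures of rational semimeasures that vanish on strings longer than $k_j$. If it succeeds, define
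\[
R_j(X)=\rho_j^{|X|}P_j(X)+\sum_{i<j}2^{-i}\bigl(P_i(X)+2\lambda(X)\bigr)
\]
and begin the next stage. The first term is the mixture obtained from $P_j$ by replacing each component $\nu$ with $\rho_j\nu+(1-\rho_j)\bot$. So $R_j$ is a computable mixture of weight at most $4$.

We claim that $R_j\leq R_{j+1}$ whenever both are defined, that is,
\[
\rho_j^{|X|}P_j(X)\leq\rho_{j+1}^{|X|}P_{j+1}(X)+2^{-j}P_j(X)+2^{1-j}\lambda(X).
\]
If $X$ has a string longer than $k_j$, the left side is zero. If $|X|>k_j$, it is at most $2^{-j}P_j(X)$. Otherwise $X\in F_{k_j,k_j}$, and the claim follows from
\[
P_j(X)\leq q_{t_{j+1}}(X)+\delta_j\leq P_{j+1}(X)+2\delta_j\leq P_{j+1}(X)+2^{1-j}\lambda(X).
\]

Let $\hat q$ be the supremum of the $R_j$ that are defined, or zero if there are none. It is enumerable, and closure under pointwise limits makes it a mixture of weight at most $4$.

If $q$ is an exchangeable prior, every search succeeds: truncate the components of $q$ at length $k_j$, approximate the resulting measure on a finite-dimensional simplex by a finite rational one, and take $t_j$ large. Then $P_j\to q$ pointwise and $\rho_j\to1$, so $\hat q\geq q$.
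\end{proof}

The prior $Q^*$ is unique up to constant factors. It lies between the two existing ways of applying SolInd to a dataset:

\begin{corollary}
\label{cor:between}
$Q^*$ dominates $P_\Eta$, and on single strings both agree with $P_U$ up to constant factors. On datasets of documents, the probability $P_U(x_1\cdots x_n)$ of the concatenation dominates $Q^*(x_1,\dots,x_n)$.
\end{corollary}
\begin{proof}
$P_\Eta$ is an enumerable exchangeable prior with $P_U$ as a component, and the restriction of $Q^*$ to single strings is an enumerable semimeasure. This proves the first sentence.

Every string factors uniquely as $x_1\cdots x_mz$, where the $x_i$ are documents and $z$ has no prefix in $D$. Give it mass $Q^*(x_1,\dots,x_m)$ if $z=\epsilon$, reading this as $1$ when $m=0$. Otherwise give it mass $\sum_{x\in D,\,z\sqsubseteq x}Q^*(x_1,\dots,x_m,x)$. Since $\sum_{x\in D}Q^*(X,x)\leq Q^*(X)$, this is an enumerable semimeasure, and $P_U$ dominates it.
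\end{proof}

\subsection{Upper Bounds on the Regret of HSI}
We call $\log(Q^*(X)/P(X))$ the \textit{regret} of $P$ on $X$. We first bound how large the regret of HSI can be.

\begin{theorem}
\label{thm:upper}
Let $n,\ell\geq2$.
\begin{enumerate}
\item[(a)] On $F_{n,\ell}$, the regret of $P_\Eta$ is at most $\log\ell+2\log n+O(\log\log(n\ell))$.
\item[(b)] On $D^n$, the regret of $P_\Eta$ is at most $\log(n^n/n!)+K(n)+O(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mathcal R$ be the set of $n^2$-tuples of strings of length at most $\ell$, so that $\log|\mathcal R|\leq(\ell+1)n^2$. Let $w^*$ be the law under $Q^*$ of $(\omega_1,\dots,\omega_{n^2})$, with each output truncated at length $\ell$. At most $n$ independent uniform choices from $n^2$ indices are distinct with probability at least $1/2$. Hence
\[
\sum_{Y\in\mathcal R}w^*(Y)\nu_Y(X)\geq Q^*(X)/2\qquad(X\in F_{n,\ell}).
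\]
We enumerate a substitute for $w^*$ by multiplicative updates. Start with $w(Y)=1/|\mathcal R|$, and write $h(X)=\sum_Yw(Y)\nu_Y(X)$. Whenever the enumeration of $Q^*$ reveals that $Q^*(X)>4h(X)$ for some $X\in F_{n,\ell}$, multiply each $w(Y)$ by $1+\nu_Y(X)$.

Put $W=\sum_Yw(Y)$ and $\Psi=\sum_Yw^*(Y)\log(|\mathcal R|w(Y))$. An update raises $W$ by less than $Q^*(X)/4$. It raises $\Psi$ by at least $Q^*(X)/2$, as $\log(1+u)\geq u$ on $[0,1]$. Therefore
\[
2(W-1)\leq\Psi\leq\log(|\mathcal R|W)\leq\log|\mathcal R|+W,
\]
and $W\leq2+(\ell+1)n^2$. Since $\Psi$ is bounded, there are finitely many updates, after which $h\geq Q^*/4$ on $F_{n,\ell}$. Do this for all $n=2^i$ and $\ell=2^j$ with $i,j\geq1$, divide the weights by $i^2j^2n^2\ell$, and apply \eqref{eq:dominance}. Other $n,\ell$ are rounded up to powers of two.

(b) Since $\sum_{Y\in D^n}Q^*(Y)\leq1$, we may apply \eqref{eq:dominance} with weight $2^{-K(n)}Q^*(Y)$ on $\nu_Y$. Let $X\in D^n$ have multiplicities $n_x$. Summing over its distinct reorderings $Y$ gives
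\[
\sum_YQ^*(Y)\nu_Y(X)=Q^*(X)\,\frac{n!}{\prod_xn_x!}\prod_x\Bigl(\frac{n_x}{n}\Bigr)^{n_x}\geq Q^*(X)\,\frac{n!}{n^n}.\qedhere
\]
\end{proof}

\section{Separation from Every Enumerable Hyperprior}

Both lower bounds follow the same plan. An algorithm announces a succession of finite sets of datasets, moving on whenever the last set turns out to be unsuitable, for instance because $P_\pi$ gives it substantial probability. A monotone potential shows that the algorithm must eventually stay with one set. Meanwhile, an enumerable exchangeable prior gives substantial probability to every set announced. We build this prior first.

\subsection{Priors from Shared Secrets}
Fix $s\geq n\geq2$ and $L\geq1$. A \textit{cell} is a vector $a\in\{0,\dots,L\}^s$ whose support $\supp a$ has exactly $n$ elements. Vectors are ordered coordinatewise. A \textit{schedule} consists of $R=2^{n-1}T$ \textit{generations}, where generation $g$ is a list $a_{g,1},\dots,a_{g,T}$ of pairwise incomparable cells. We require that $a_{g,j}\leq a_{g+1,j}$ and that these two cells have the same support. Reading the generations in order gives $M=RT$ \textit{rounds}, and we write $a(t)$ for the cell of round $t$.

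Let $B=2^h$. For each distinct cell $a$ of the schedule and each $i\in\supp a$, choose an independent uniform \textit{share} $v_{a,i}\in\BB^h$. The \textit{secret} $\sigma_a(v)$ is the bitwise XOR of the $n$ shares of $a$. If a set of shares omits a share of $a$, then $\sigma_a$ is independent of that set and all the other secrets taken together.

Fix a computable injection $z\mapsto\langle z\rangle$ of $\BB^*$ into a prefix-free set. For $1\leq i\leq s$, define strings
\[
w_i^0=\epsilon,\qquad w_i^l=w_i^{l-1}\langle1^i0\,z_{i,l}\rangle\quad(1\leq l\leq L),
\]
where $z_{i,l}$ concatenates, in a fixed order, the shares $v_{a,i}$ with $a_i=l$. Put
\[
X_a(v)=(w_i^{a_i})_{i\in\supp a},\qquad \cX_{a,b}=\{X_a(v):\sigma_a(v)=b\}.
\]
For fixed $a$, distinct values of $X_a(v)$ have disjoint boxes, and the $B$ sets $\cX_{a,b}$ partition these values. Given $\sigma_a=b$, the dataset $X_a(v)$ is uniform on $\cX_{a,b}$. This remains true if we also fix the other secrets of the same generation, since $X_a(v)$ omits a share of every cell incomparable with $a$.

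A \textit{run} is an algorithm that announces values $b_1,\dots,b_\tau\in\BB^h$ one at a time, where $1\leq\tau\leq M$. It need not signal which announcement is the last.

\begin{lemma}
\label{lm:prior}
From the data above and a run, one can compute an index of an enumerable exchangeable prior $Q$ such that
\[
Q(X)\geq\frac1{2Rs^n|\cX_{a(\tau),b_\tau}|}\qquad\text{for all }X\in\cX_{a(\tau),b_\tau}.
\]
Moreover, $Q$ is a finite mixture of computable semimeasures.
\end{lemma}
\begin{proof}
For $c\in\{0,\dots,L\}^s$, let $\nu_{v,c}$ be the empirical semimeasure of $(w_1^{c_1},\dots,w_s^{c_s})$. It is nondecreasing in $c$. Write $\nu_v$ for its value at $c=(L,\dots,L)$, write $\mathbf 1_J$ for the indicator vector of $J$, and define
\[
\Delta_{v,a}(X)=\sum_{J\subseteq\supp a}(-1)^{|J|}\,\nu_{v,a-\mathbf 1_J}(X).
\]
For $X=(x_1,\dots,x_m)$, the number $s^m\nu_{v,c}(X)$ counts the maps $\phi:\{1,\dots,m\}\to\{1,\dots,s\}$ with $x_k\sqsubseteq w_{\phi(k)}^{c_{\phi(k)}}$ for all $k$. A map that is counted for some $c$ is counted exactly when $c\geq d(\phi)$, for a certain vector $d(\phi)$. By inclusion--exclusion, $s^m\Delta_{v,a}(X)$ counts the maps with $d(\phi)=a$. Consequently
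\begin{equation}
\label{eq:delta}
\Delta_{v,a}\geq0,\qquad\sum_a\Delta_{v,a}(X)\leq\nu_v(X),\qquad\Delta_{v,a}(X_a(v))\geq s^{-n},
\end{equation}
where the sum is over any set of distinct cells.

Define the following functions on datasets:
\[
G_{a,b}(X)=\EE[\Delta_{v,a}(X)\mid\sigma_a=b],\qquad
C_a(X)=\sum_{J\subseteq\supp a,\ |J|\text{ odd}}\EE\,\nu_{v,a-\mathbf 1_J}(X).
\]
For nonempty $J$, the semimeasure $\nu_{v,a-\mathbf 1_J}$ omits a share of $a$, so it is independent of $\sigma_a$. Thus $C_a$ cancels the negative terms of $G_{a,b}$, whatever $b$ is. It follows that \textit{both $C_a$ and $C_a+G_{a,b}$ are mixtures of weight $2^{n-1}$}. Passing from one to the other costs no weight and lowers the probability of no dataset.

Once all rounds of generation $g$ have been announced, let $S_g(X)$ be the expectation of $\nu_v(X)$ given that $\sigma_{a(u)}=b_u$ for all rounds $u$ of that generation. This is a mixture of weight $1$. The shares used by $\Delta_{v,a(u)}$ are among those in $X_{a(u)}(v)$, so its conditional expectation is still $G_{a(u),b_u}$. By \eqref{eq:delta},
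\begin{equation}
\label{eq:settle}
\sum_{u\text{ in generation }g}G_{a(u),b_u}\leq S_g.
\end{equation}

When $b_t$ is announced, with round $t$ in generation $g$, put
\[
Q_t=\frac1{2R}\Biggl(\,\sum_{g'<g}S_{g'}+\sum_{j=1}^TC_{a_{g,j}}+\sum_{\substack{u\leq t\\u\text{ in generation }g}}G_{a(u),b_u}\Biggr).
\]
This is a computable finite mixture of weight at most $(R+2^{n-1}T)/(2R)=1$. Within a generation, $Q_t\leq Q_{t+1}$ because $G_{a,b}\geq0$. Between generations, the same follows from \eqref{eq:settle} and $C_{a_{g,j}}\leq C_{a_{g+1,j}}$. So $Q=Q_\tau=\sup_tQ_t$ is enumerable, uniformly in the run. The last inequality of \eqref{eq:delta} gives $G_{a,b}\geq s^{-n}/|\cX_{a,b}|$ on $\cX_{a,b}$, which proves the stated bound.
\end{proof}

\subsection{Datasets of Fixed Size}

\begin{theorem}
\label{thm:strings}
Let $\pi$ be an enumerable hyperprior and fix $n\geq2$. For every sufficiently large $\ell$, there is a dataset $X$ of $n$ strings of length at most $\ell$ with
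\[
\log\frac{Q^*(X)}{P_\pi(X)}\geq\gamma_n\log\ell-O(\log\log\ell),
\qquad\text{where }\gamma_2=\frac14\text{ and }\gamma_n=\frac{n-2}{n-1}\text{ for }n\geq3.
\]
\end{theorem}
\begin{proof}
Take $s=n$ and $\langle z\rangle=1^{\ell(z)}0z$, and let $k\geq2$ be a parameter. We choose a schedule, let $B$ be the least power of two with $B\geq2M$, and define a target $\cY_t\subseteq\cX_{a(t),b_t}$ for each round.

\textit{The schedule for $n\geq3$.} Let $L=k$. Group the vectors of $\{1,\dots,k\}^n$ by the sum of their coordinates, and use a largest group as every generation. Then $k^{n-1}/n\leq T\leq k^{n-1}$. Put $\cY_t=\cX_{a(t),b_t}$ and $c=nk$.

\textit{The schedule for $n=2$.} Let $T=k^2$ and $L=M=2k^4$. Let $p_1,\dots,p_T$ be the permutation
\[
k,k-1,\dots,1,\quad2k,2k-1,\dots,k+1,\quad\dots,\quad k^2,\dots,k^2-k+1,
\]
which has no monotone subsequence longer than $k$. Set
\[
a_{g,j}=\bigl((g-1)T+p_j,\ gT+1-p_j\bigr).
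\]
Every cell of an earlier generation lies below $a(t)$, so $X_{a(t)}(v)$ determines its secret. Obtain $\cY_t$ from $\cX_{a(t),b_t}$ by deleting the datasets with $\sigma_{a(u)}=b_u$ for some round $u$ of an earlier generation. This deletes a fraction at most $M/B\leq1/2$. Put $c=2k$.

In either case, let $\ell_0$ be the greatest length of the strings $w_i^L$. For $n=2$ it is $O(k^4\log k)$, and for $n\geq3$ it is $O(k^{n-1}\log k)$. Let $Z$ be the set of $n$-tuples of strings of length at most $\ell_0$, ordered by the prefix order in each coordinate. Let $A_t\subseteq Z$ be the upward-closed set of tuples that extend a member of $\cY_t$.

\textit{A growing output enters few targets.} A \textit{chain} of length $r$ consists of rounds $t_1<\dots<t_r$ and tuples $z_1\leq\dots\leq z_r$ such that $z_i\in A_{t_i}$ for all $i$, and $z_{i-1}\notin A_{t_i}$ for $i\geq2$. We claim that $r\leq c$, whatever values are announced.

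Suppose that $a(t_i)$ were at most the coordinatewise maximum of $a(t_1),\dots,a(t_{i-1})$. Then each coordinate $j$ of $z_{i-1}$ would begin with at least $a(t_i)_j$ code words. By unique decoding, these would be the same as in $z_i$, giving $z_{i-1}\in A_{t_i}$. So every cell in a chain sets a strict record in some coordinate. For $n\geq3$ this gives $r\leq nk$.

For $n=2$, the deletions make sets $A_t$ from different generations disjoint. Since $z_r$ lies in every $A_{t_i}$, the chain stays within one generation. Its records in the first coordinate give an increasing subsequence of $(p_j)$, and those in the second give a decreasing one. So $r\leq2k$, and the claim holds.

Let $\Phi_t(z)$ be the greatest length of a chain with $t_r\leq t$ and $z_r\leq z$, or $0$ if there is none. Put
\[
f_t(z)=\max\{\Phi_{t-1}(z'):z'\leq z,\ z'\notin A_t\}.
\]
The tuple of empty strings is always an admissible $z'$. Both functions are nondecreasing, take values in $\{0,\dots,c\}$, and are computable from $b_1,\dots,b_t$. They satisfy
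\begin{equation}
\label{eq:potential}
\Phi_{t-1}-c\,\mathbf 1_{A_t}\ \leq\ f_t\ \leq\ \Phi_t-\mathbf 1_{A_t}.
\end{equation}
Indeed, $f_t=\Phi_{t-1}$ outside $A_t$. If $z\in A_t$, any chain counted by $f_t(z)$ ends outside $A_t$, and so can be extended by round $t$ and tuple $z$.

\textit{The run.} Give $Z$ the law under $\pi$ of $(\omega_1,\dots,\omega_n)$ truncated at length $\ell_0$. By Lemma~\ref{lm:boxes}, both $\Pr[A_t]$ and $\EE f_t=\sum_{l\geq1}\Pr[f_t\geq l]$ are uniformly enumerable. Let $\theta=4c/M$. We maintain the invariant that $\EE\Phi_{t-1}\geq(t-1)\theta/2$ when round $t$ begins.

In round $t$, search for a value $b_t$ with $\EE f_t>(t-2)\theta/2$. The search succeeds: the $B$ candidates give disjoint sets $A_t$, so one has $\Pr[A_t]\leq1/B$, and \eqref{eq:potential} applies with $c/B<\theta/2$. Announce the value found, and wait until $\Pr[A_t]>\theta$ is verified. If this happens, \eqref{eq:potential} gives $\EE\Phi_t>t\theta/2$, and the round is complete.

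Completing all $M$ rounds would give $\EE\Phi_M>2c$, which is impossible. So the run waits forever in some round $\tau$. With $Q$ from Lemma~\ref{lm:prior},
\[
\sum_{X\in\cY_\tau}P_\pi(X)=\Pr[A_\tau]\leq\frac{4c}{RT},\qquad\sum_{X\in\cY_\tau}Q(X)\geq\frac1{4Rn^n}.
\]
Hence some $X\in\cY_\tau$ has $Q(X)\geq P_\pi(X)\,T/(16cn^n)$. The factor is $k/128$ for $n=2$, and $\Omega(k^{n-2})$ for $n\geq3$.

The construction is uniform in $k$. Mixing the priors for $k=2^j$ with weights $1/(2j^2)$ gives one enumerable exchangeable prior, which $Q^*$ dominates. Given $\ell$, take the largest such $k$ with $\ell_0\leq\ell$.
\end{proof}

This settles the assumed de Finetti theorem, even in a version weakened by constant factors:

\begin{corollary}
\label{cor:definetti}
The hyperprior of the enumerable exchangeable prior $Q^*$ is not enumerable. No prior with an enumerable hyperprior, and in particular no HSI prior, dominates $Q^*$ on datasets of two strings.
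\end{corollary}

The proof used only that unions of boxes have enumerable probabilities under the law of $(\omega_1,\dots,\omega_n)$. It therefore also shows that Levin's correspondence between enumerable semimeasures and machines fails for pairs:

\begin{corollary}
\label{cor:pairs}
For every probabilistic machine with two output tapes $\omega_1,\omega_2$, the function $\Pr[x\sqsubseteq\omega_1,\ y\sqsubseteq\omega_2]$ fails to dominate $Q^*(x,y)$.
\end{corollary}

\subsection{Datasets of Complete Documents}
One might hope that HSI falls behind only on datasets that are visibly not independent samples. An \textit{i.i.d.\ test} is a nonnegative enumerable function $\psi$ on datasets of documents such that $\sum_{X\in D^n}\mu(X)\psi(X)\leq1$ for every $n$ and every probability distribution $\mu$ on $D$, computable or not. For a universal test, $\log\psi(X)$ is the \textit{i.i.d.\ randomness deficiency} of $X$; see \citet{Vovk2025}. We now show that Theorem~\ref{thm:upper}(b) is tight on datasets of bounded deficiency.

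\begin{theorem}
\label{thm:documents}
Let $\pi$ be an enumerable hyperprior and $\psi$ an i.i.d.\ test. For every $n\geq2$ there is $X\in D^n$ with $\psi(X)\leq12$ and
\[
\log\frac{Q^*(X)}{P_\pi(X)}\geq\log\frac{n^n}{n!}-K(n)-O(1).
\]
\end{theorem}
\begin{proof}
Take $s=n^2$ and $L=1$, and let $\langle\cdot\rangle$ take values in $D$. Every generation lists all $T=\binom sn$ cells in the same order. Note that $Tn!\geq s^n/2$. Put
\[
\Lambda=n(n-1)^{n-1}\geq n^n/e,\qquad\theta=\frac4{M\Lambda},
\]
and let $B$ be the least power of two with $B\geq8/\theta$.

\textit{A monotone polynomial.} Let $W_i\subset D$ be the finite set of possible values of $w_i^1$. These sets are disjoint. Write
\[
p_i(\nu)=\sum_{x\in W_i}\nu(x),\qquad p=\sum_ip_i\leq1,\qquad\alpha_{a,b}(\nu)=\sum_{X\in\cX_{a,b}}\nu(X).
\]
For $i\in\supp a$ and $x\in W_i$, the inequality of arithmetic and geometric means gives
\[
\frac{\partial\alpha_{a,b}}{\partial\nu(x)}\leq\prod_{j\in\supp a\setminus\{i\}}p_j\leq\Bigl(\frac p{n-1}\Bigr)^{n-1}=\frac1\Lambda\,\frac{\partial(p^n)}{\partial\nu(x)}.
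\]
So all partial derivatives of $f_{a,b}=p^n-\Lambda\alpha_{a,b}$ are nonnegative on the convex set $\cS$, and $f_{a,b}$ is nondecreasing there. By Lemma~\ref{lm:monotone}, both $\int f_{a,b}\,d\pi$ and $\int\alpha_{a,b}\,d\pi$ are uniformly enumerable.

\textit{The test rejects few targets.} Let $\bar\psi(X)$ be the mean of $\psi$ over the $n!$ reorderings of $X$, and let $\psi_{a,b}$ be the mean of $\bar\psi$ over $\cX_{a,b}$. These means are enumerable. Applying the definition of a test to the uniform distribution on $w_1^1,\dots,w_s^1$ gives, for each $v$,
\[
\sum_a\bar\psi(X_a(v))\leq s^n/n!\leq2T.
\]
Average over $v$, conditioned on any choice of one secret $b_a$ for each cell. This gives $\sum_a\psi_{a,b_a}\leq2T$. Hence at most half the rounds of a generation can have $\psi_{a(t),b_t}>4$.

\textit{The run.} Maintain a rational $y\leq\int p^n\,d\pi$, initially $0$. In a round with cell $a$, search for $b$ with
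\[
\int f_{a,b}\,d\pi>y-\Lambda\theta/4.
\]
The search succeeds because $\sum_b\alpha_{a,b}\leq1$, so some $b$ has $\int\alpha_{a,b}\,d\pi\leq1/B\leq\theta/8$. Announce the value found. The round ends as soon as one of the following is verified:
\begin{itemize}
\item $\int\alpha_{a,b}\,d\pi>\theta$. Then $\int p^n\,d\pi>y+3\Lambda\theta/4$, and we raise $y$ by $3\Lambda\theta/4$.
\item $\psi_{a,b}>4$. Then we leave $y$ unchanged.
\end{itemize}
If all $M$ rounds ended, at least $M/2$ would end in the first way, giving $y\geq3M\Lambda\theta/8>1$. So the run waits forever in some round. For its set $\cX=\cX_{a,b}$ we have $\sum_{X\in\cX}P_\pi(X)\leq\theta$ and $\psi_{a,b}\leq4$.

By Markov's inequality, some $X\in\cX$ has both $P_\pi(X)\leq3\theta/|\cX|$ and $\bar\psi(X)\leq12$. With $Q$ from Lemma~\ref{lm:prior},
\[
\frac{Q(X)}{P_\pi(X)}\geq\frac1{6R\theta s^n}=\frac{T\Lambda}{24s^n}\geq\frac1{48e}\,\frac{n^n}{n!}.
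\]
Some reordering of $X$ has $\psi\leq12$, and reordering changes neither prior. Finally, mix the priors $Q$ for all $n$ with weights $2^{-K(n)}$ and apply Theorem~\ref{thm:universal}.
\end{proof}

Together with Theorem~\ref{thm:upper}, Stirling's formula and Corollary~\ref{cor:between}, this determines the regret of HSI:

\begin{corollary}
\label{cor:sharp}
The worst-case regret of $P_\Eta$ on $D^n$ is within $K(n)+O(1)$ of $n\log e-\frac12\log n$. This remains true on the datasets with $\psi(X)\leq12$, for any fixed i.i.d.\ test $\psi$. On some such dataset, SolInd on the concatenation beats HSI by at least $n\log e-O(\log n)$ bits.
\end{corollary}

The last two corollaries use the following operation. Given an enumerable exchangeable prior $Q$, an enumerable semimeasure $\eta$ and $n\geq2$, \textit{blend} $Q$ with $\eta$ by replacing each component $\nu$ with $(1-1/n)\nu+\eta/n$. Expanding the product over a dataset writes the result as a nonnegative combination of products of values of $Q$ and $\eta$. So the blend is an enumerable exchangeable prior, uniformly in these inputs. It is at least $Q/4$ on datasets of at most $n$ strings.

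First, one stream of documents defeats all enumerable hyperpriors at once:

\begin{corollary}
\label{cor:stream}
There is an infinite sequence of documents $x_1,x_2,\dots$ such that, for every enumerable hyperprior $\pi$,
\[
\limsup_{n\to\infty}\frac1n\log\frac{Q^*(x_1,\dots,x_n)}{P_\pi(x_1,\dots,x_n)}\geq\log e.
\]
\end{corollary}
\begin{proof}
Fix $\pi$ and $X_0\in D^m$. Blend $Q^*$ with $\nu_{X_0}$ for each $n\geq2$, and mix the results with weights $n^{-2}$. Universality gives $Q^*(X_0,X)\geq cn^{-m-2}Q^*(X)$ for $X\in D^n$, with $c>0$ independent of $n$ and $X$. By Lemma~\ref{lm:monotone}, the prior $X\mapsto P_\pi(X_0,X)$ has an enumerable hyperprior. Applying Theorem~\ref{thm:documents} to it extends $X_0$ by $n$ documents to a dataset on which $P_\pi$ has regret at least $n\log e-O(\log n)$.

There are countably many enumerable hyperpriors. Visit each infinitely often, and at the $j$th step extend the current dataset so that the regret per document exceeds $\log e-1/j$.
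\end{proof}

Second, the separations need no components beyond those that HSI already uses:

\begin{corollary}
\label{cor:solomonoff}
In Theorems~\ref{thm:strings} and~\ref{thm:documents}, $Q^*$ can be replaced by an enumerable exchangeable prior of the form $\sum_iw_i\prod_{x\in X}P_{V_i}(x)$, where every $V_i$ is a universal machine.
\end{corollary}
\begin{proof}
Before the final mixing step, blend each prior from Lemma~\ref{lm:prior} with $P_U$, at a cost of at most two bits. Each of the countably many components becomes $(1-1/n)\nu+P_U/n$ with $\nu$ computable. \citet[Theorem~14]{Wood2013} show that, on nonempty strings, Solomonoff priors are exactly the mixtures of all enumerable semimeasures with positive enumerable weights of sum at most $1$. Each new component is such a mixture, because $P_U$ is.
\end{proof}

\section{Applications}
These results bear on both uses that \citet{Young2026} proposes for HSI.
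\begin{enumerate}
\item \textbf{The ideal trained model.} Conditioning $Q^*$ on a dataset is Bayesian, ignores the order of the data, and has cumulative log loss within a constant of every enumerable exchangeable competitor on every dataset. HSI lacks the last property, and the difference appears after one training example. Since $Q^*(x)$ and $P_\Eta(x)$ agree up to constant factors, Theorem~\ref{thm:strings} shows that the ratio of $Q^*(x,y)/Q^*(x)$ to $P_\Eta(x,y)/P_\Eta(x)$ is unbounded.
\item \textbf{Separate documents versus concatenation.} With unbounded computation, concatenation is never worse than HSI by more than a constant (Corollary~\ref{cor:between}). It can be better by $\log e$ bits per document on data that a universal test accepts as i.i.d. This gain does not come from the order of the documents, since $Q^*$ achieves it too.
\end{enumerate}

\subsection{Limitations}
Our separations concern domination on individual datasets, the sense in which SolInd is universal. They leave Young's bound against a fixed generator intact. The documents in Theorem~\ref{thm:documents} are very long, and Theorem~\ref{thm:upper}(a) shows that their length must be exponential in $n$. Large regret is also improbable under every i.i.d.\ source of documents, even though no enumerable test detects all the datasets on which it occurs. We include the short proof, a covering argument in the manner of \citet{Ryabko2017}.

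\begin{lemma}
\label{lm:probable}
For every distribution $\mu$ on $D$ and all $n,j\geq1$, a sample $X$ of $n$ independent documents satisfies, with probability at least $1-2^{-j}$,
\[
\log\frac{P_U(x_1\cdots x_n)}{P_\Eta(X)}\leq j+K(j)+K(n)+O(1).
\]
\end{lemma}
\begin{proof}
Write $m(X)=P_U(x_1\cdots x_n)$, so that $\sum_{X\in D^n}m(X)\leq1$, and take finitely supported nonnegative rational approximations $m_t\uparrow m$. We enumerate weights $w$, initially zero, on the finitely supported rational distributions $\eta$ on $D$. Write $h(X)=\sum_\eta w(\eta)\eta(X)$. Visit each pair $(\eta,t)$ infinitely often. If the set $\{m_t>2h\}$ has $\eta^n$-probability above $2^{-j}$, add to $w(\eta)$ half the least positive value of $m_t$.

On that set $h$ stays below $m$, so adding weight $u$ raises $\sum_X\min(m(X),h(X))$ by at least $2^{-j}u$. The total weight is therefore at most $2^j$. In the limit $\mu^n(m>2h)\leq2^{-j}$ for every $\mu$. Otherwise, restricting to a finite subset of this event and approximating $\mu$ would give a pair $(\eta,t)$ that receives a fixed positive weight at every visit. Now apply \eqref{eq:dominance} to the weights $2^{-j-K(j)-K(n)}w$ over all $n$ and $j$.
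\end{proof}

We have not determined the best coefficient of $\log\ell$ for a fixed number of strings; for two strings it lies between $1/4$ and $1$. Like $P_U$, the prior $Q^*$ is incomputable, and we know no explicit description of its hyperprior.

\section{Related Work}

\subsection{Universal Priors}
\citet{ZvonkinLevin1970} construct the universal semimeasure and identify enumerable semimeasures with machines. \citet{Wood2013} identify Solomonoff priors with universal mixtures, and \citet{Young2026} extends this to HSI on single sequences. Theorem~\ref{thm:universal} follows Levin's plan of repairing and summing, with a different repair step. Our lower bounds belong to the tradition of games against an enumeration, used by \citet{Gacs1983} and \citet{Day2011} to separate monotone complexity from a priori complexity. \citet{HutterMuchnik2007} give an earlier case in which a probabilistic guarantee for a universal semimeasure fails on individually random data.

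\subsection{Effective and Finite de Finetti Theorems}
\citet{FreerRoy2012} prove that a real-valued exchangeable sequence has a computable law exactly when its de Finetti measure is computable. When boxes have computable probabilities, inclusion--exclusion computes those of their unions. Lemma~\ref{lm:boxes} and Corollary~\ref{cor:definetti} show that this is the step that fails for enumerable priors. The resampling in Theorem~\ref{thm:upper} is the method of \citet{DiaconisFreedman1980}.

The factor $n^n/n!$ is known as the largest gap between exchangeability and the i.i.d.\ property for samples of size $n$ \citep{VovkGammermanSaunders1999,Vovk2025}. That gap comes from sampling without replacement, which has no infinite exchangeable extension, and it occurs on datasets of large i.i.d.\ deficiency. Theorem~\ref{thm:documents} finds the same factor between two mixtures of i.i.d.\ laws, on datasets of bounded deficiency. Here its source is computability alone.

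\subsection{Covering and Combinatorial Tools}
\citet{Ryabko2017} shows that countable Bayesian mixtures can match any predictor's asymptotic expected loss on any class of sources; Lemma~\ref{lm:probable} is an effective argument of that kind. The updates in Theorem~\ref{thm:upper}(a) come from online set cover \citep{Alon2009}. The shares in Lemma~\ref{lm:prior} use the standard additive form of secret sharing \citep[cf.][]{Shamir1979}, and the permutation used for two strings is the extremal example for the theorem of \citet{ErdosSzekeres1935}.

\section{Conclusion}
Learning from an exchangeable dataset has an ideal unbounded solution in the same sense as predicting one sequence: a dominant enumerable prior exists, and it is unique up to constant factors. On one sequence it agrees with SolInd and HSI. From two sequences onwards, no enumerable hyperprior matches it, and on complete documents the best HSI prior falls short by $\log e$ bits per document in the worst case. The ideal prior is still a hierarchical Bayesian model, but its probabilities can be enumerated while its hyperprior cannot.

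\end{document}
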